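# Minimax Regret for Budgeted Matching Bandits with Hidden Preference Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $T$ rounds, a learner buys some of $K$ arms within a budget $B$ and assigns each of $U$ users to a purchased arm. The minimax regret is $\tilde\Theta(U\sqrt{KT})$, but the standard way to attain it takes exponential time. For preferences that are single-peaked in an unknown order, Ben-Porat, Keinan and Torkan obtained regret $\tilde O(UKT^{2/3})$ in polynomial time.

We give one algorithm that has regret $\tilde O(U\sqrt{KT})$ on every instance and whose running time adapts to hidden structure. It runs in quasi-polynomial time when preferences are single-peaked on a line, a circle or a tree with few leaves, when they are single-crossing, and when they come from distances in a graph of bounded treewidth. It is not told the domain and never reconstructs the structure. Its running time depends on a single parameter, the *depth* of the preference matrix, and for logarithmic depth the exponent is optimal under the randomized Exponential Time Hypothesis. We also show that the minimax regret remains $\tilde\Theta(U\sqrt{KT})$ for long horizons when the single-peaked order and all peaks are known.

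## 1 Introduction

Consider a news service that can pay for only a few articles each morning and then shows every reader one of them. It does not know the readers' tastes, and it sees only each reader's reaction to the article shown. To do well, it must learn what to buy and what to show at the same time.

Ben-Porat, Keinan and Torkan [2] modeled this as a combinatorial bandit. Since the offline problem is NP-hard, they assumed *single-peaked* (SP) preferences, under which it is easy. They obtained regret $\tilde O(U\sqrt{KT})$ when the order and the peaks are known, and $\tilde O(UKT^{2/3})$ when they are not. They also proved that optimistic evaluation over all plausible SP matrices is NP-hard. Their work raises three questions. Must a computationally limited learner suffer more regret when the structure is hidden? What is the minimax regret when it is known? Can richer preference domains be handled?

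In this paper, we show that hidden structure can be exploited at the minimax rate without being identified. Our algorithm runs in quasi-polynomial time, not polynomial time. We prove that this is necessary for the class of instances it handles. Whether the minimax rate is attainable in polynomial time in the special case of a line remains open.

### 1.1 Our Contributions

**A structural parameter that survives uncertainty.** We define the depth $d(\Theta)$ of a reward matrix. It is logarithmic on all the domains listed in the abstract (Proposition 2). It does not increase when the entries of $\Theta$ are replaced by confidence intervals, however uneven their widths (Lemma 1).

**Learning with unknown structure.** Our main result is Theorem 8. The algorithm Branch-and-Sample has regret
$$O\big(U\sqrt{KT}\,\log^{3/2}K\,\log T\big)$$
on every instance, with arbitrary costs. With high probability, each round takes time $K^{O(d(\Theta))}(KB)^{O(\log K)}\,\mathrm{poly}(U,\log T)$. Thus, for polynomially bounded budgets, attaining the minimax rate on these domains is not NP-hard unless NP has randomized quasi-polynomial algorithms.

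**A matching computational lower bound.** On instances of depth at most $2\log_2K$, time $(UKBT)^{o(\log K)}$ does not suffice even for regret $\mathrm{poly}(U,K,B)\,T^{0.99}$, assuming the randomized Exponential Time Hypothesis (Theorem 9).

**Known structure does not lower the regret.** For $T\ge K^3\log_2U$, every learner has regret $\Omega(U\sqrt{KT}/\log(UK))$ even when given the SP order and all peaks (Theorem 3). The lower bound stated in [2] is $\Omega(\max\{U\sqrt T,\sqrt{KT}\})$. Ours matches their upper bound up to logarithmic factors.

### 1.2 Related Work

**Multi-armed bandits.** Optimistic algorithms for combinatorial semi-bandits are near-optimal given an exact optimization oracle [6, 13]. With an approximate oracle, they compete only with a fraction of the optimum [6]. Our oracle is also inexact, but its error is controlled by the uncertainty of the matching it outputs, so we compete with the true optimum. Bounding regret by the square root of an expected information term follows the approach of Russo and Van Roy [20].

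**Structured preferences.** With unit costs, the offline problem is Chamberlin–Courant committee selection. It is tractable for preferences that are SP on a line [4], a circle [16] or a tree with few leaves [17], and for single-crossing preferences [21]. Peters [15] solves the SP case without computing the order. These results assume known preferences. For partial preferences, deciding whether a consistent SP order exists is NP-complete [9].

**Branching and rounding.** Depth adapts the *neighbor-depth* of Bergougnoux, Korhonen and Razgon [3], who used it to solve Independent Set without a given decomposition. The greedy method for computing such parameters goes back to Ehrenfeucht and Haussler [8]. Top-down rounding of linear programs over a decomposition appears in [1, 7, 11, 19], and our use of pairs of root-to-leaf paths is closest to [11]. Lemma 6 is a form of the group Steiner tree estimate of Garg, Konjevod and Ravi [10]. Our statistical lower bound uses the moment-matching priors of [5, 14].

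## 2 Problem Definition

### 2.1 Model

We use the model of [2]. There are $U$ users and $K\ge2$ arms. Arm $k$ has an integer cost $0\le c_k\le B$, where $B$ is a positive integer. A matching $\pi:[U]\to[K]$ is feasible if $\sum_{k\in\mathrm{Im}(\pi)}c_k\le B$, and $\Pi$ is the set of feasible matchings. For a matrix $P$, write $V(\pi;P)=\sum_uP_{u,\pi(u)}$.

In each of $T\ge\max\{U,K\}$ rounds, the learner chooses $\pi_t\in\Pi$. For every user $u$, it observes an independent reward in $[0,1]$ from a fixed distribution with mean $\theta_{u,\pi_t(u)}$. With $\Theta=(\theta_{u,k})$, the regret is
$$R_T=T\max_{\pi\in\Pi}V(\pi;\Theta)-\mathbb E\sum_{t=1}^TV(\pi_t;\Theta).$$
Throughout,
$$\lambda=\lfloor\log_2K\rfloor+1,\qquad M(d)=K^{O(d)}(KB)^{O(\log K)}\,\mathrm{poly}(U,\log T).$$
We count a draw from an explicit rational distribution as a polynomial-time operation.

### 2.2 Warm Up: Exact Optimism Is Hard

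A learner typically knows matrices $L,H\in[0,1]^{U\times K}$ with $L\le\Theta\le H$ entrywise. We call $w_{u,k}=H_{u,k}-L_{u,k}$ the *width* of an entry.

Maximizing $V(\pi;H)$ is NP-hard even if $\Theta$ is promised to be SP. Indeed, for $L=\Theta=0$ and an arbitrary binary $H$, it is the maximum coverage problem. Restricting optimism to the SP matrices between $L$ and $H$ leads to another NP-hard problem [2]. We therefore look for a property of $\Theta$ that passes to the pair $(L,H)$ itself.

### 2.3 The Depth of a Preference Matrix

Fix $L\le H$. A *state* $\sigma=(W,C,f)$ consists of users $W$, undecided arms $C$, and a *floor* $f_u\in[0,1]$ for each $u\in W$. The floor records the best optimistic value offered to $u$ so far. *Rejecting* or *accepting* an arm $k\in C$ gives, respectively,
$$\sigma-k=(W,\,C\setminus\{k\},\,f),\qquad \sigma+k=\big(W,\,C\setminus\{k\},\,(\max\{f_u,H_{u,k}\})_{u\in W}\big).$$

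The graph of $\sigma$ has vertex set $W\cup C$ and an edge $uk$ whenever $L_{u,k}>f_u$. So an edge means that $k$ certainly beats the floor of $u$. We regard any union of connected components as a state, by restriction.

**Definition 1 (Depth).** If $C=\emptyset$, then $d(\sigma)=0$. Otherwise, if $\sigma$ is disconnected, $d(\sigma)$ is the largest depth of a component. If $\sigma$ is connected,
$$d(\sigma)=\min_{k\in C}\max\{1+d(\sigma+k),\ d(\sigma-k)\}.$$
Let $d(L,H)$ be the depth of $([U],[K],0)$, and let $d(\Theta)=d(\Theta,\Theta)$.

Acceptances cost one unit, while rejections and splits are free. Always $1\le d(L,H)\le K$. Write $(W',C',f')\sqsubseteq(W,C,f)$ if $W'\subseteq W$, $C'\subseteq C$, and $f'\ge f$ on $W'$.

**Lemma 1.** *Let $L'\le L\le H\le H'$ and $\sigma'\sqsubseteq\sigma$. The depth of $\sigma'$ under $(L',H')$ is at most the depth of $\sigma$ under $(L,H)$. In particular, $L\le\Theta\le H$ implies $d(L,H)\le d(\Theta)$.*

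We say that $\Theta$ is *SP on a graph* with vertex set $[K]$ if every nonempty set $\{k:\theta_{u,k}>x\}$ is connected in that graph. For a path, this is the usual SP condition.

We say that $\Theta$ is *single-crossing on a tree* with vertex set $[U]$ if ties within rows can be broken so that, for all arms $a,b$, the users who rank $a$ above $b$ form a connected or empty set. For a path, this is the usual single-crossing condition.

**Proposition 2.** *The following bounds hold.*

| | Preferences | Upper bound on $d(\Theta)$ |
|---|---|---|
| (a) | SP on a line | $\lambda$ |
| (b) | SP on a circle | $\lambda+1$ |
| (c) | SP on a tree with $p$ leaves | $\lambda+5p$ |
| (d) | Single-crossing on a line or any tree | $\log_2U+2$ |
| (e) | $\theta_{u,k}=\phi_u(\mathrm{dist}(u,k))$ with each $\phi_u$ nonincreasing, for users and arms at vertices of a connected graph with positive edge lengths and treewidth $\omega$ | $(\omega+1)\lambda$ |
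| (f) | A matrix of depth $d$ with a total of $s$ arbitrary users and arms added | $d+s$ |

## 3 Statistical Hardness with Known Order and Peaks

When peaks are unknown, regret $\Omega(U\sqrt{KT})$ is unavoidable on SP instances [2]. Revealing the peaks changes this by at most a logarithmic factor.

**Theorem 3.** *Let $U\ge2$, $K\ge33$ and $T\ge K^3\log_2U$. There are fixed costs, a budget $B\le K$, an order and peaks such that every learner has regret $\Omega(U\sqrt{KT}/\log(UK))$ on some SP instance with that order and those peaks.*

The costs force the learner to choose among about $K/2$ pairs of arms. The best pair is the one on which the users disagree most, because each user can take the better of its two arms. We make the distribution of disagreement on this pair share $\Theta(\log U)$ moments with that on the other pairs. Pooling observations across users then does little to reveal it. The proof is in Appendix B.

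## 4 Offline Algorithm for Uncertain Preferences

Our substitute for exact optimism is the following result.

**Theorem 4.** *Given $L\le H$ whose entries are multiples of $1/T$, one can sample in time $M(d(L,H))$ a matching $\pi\in\Pi$ such that*
$$\max_{\pi'\in\Pi}V(\pi';H)-\mathbb E\,V(\pi;H)\ \le\ 4\lambda^{3/2}\sum_{u}\sqrt{\mathbb E\,w_{u,\pi(u)}^2}.\tag{1}$$

The widths in (1) are those of the matching that is output. Whenever the algorithm falls short of the optimistic optimum, playing its output is informative. When $L=H$, the algorithm is exact.

### 4.1 The Branching Tree

Set $q=\lceil d(L,H)/\lambda\rceil$. A *stage* starts from a state with $n\ge1$ arms. Call a component *large* if it has more than $n/2$ arms. The stage has two steps.

1. While there is a large component $\tau$ and fewer than $q$ arms have been accepted in this stage, take the lowest-indexed arm $k$ of $\tau$ with $d(\tau+k)<d(\tau)$. Either accept or reject $k$ in the whole current state.
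2. Divide the final state into three possibly empty *parts*, each a union of components. If a large component remains, it is one part and everything else is another. Otherwise, start from the components and merge the two groups with the fewest arms until at most three remain.

The arm in step 1 exists by Definition 1. Each complete sequence of decisions in step 1 is an *outcome* of the stage.

We arrange the stages in an AND/OR tree. An OR node carries a state and a budget $b$, and the root carries $([U],[K],0)$ and $B$. An OR node without arms is a leaf. Any other OR node has one child for each outcome of its stage and each way of writing
$$b-\sum_{k\in Q}c_k=b_1+b_2+b_3$$
in nonnegative integers, where $Q$ is the set accepted in that outcome. This child $v$ is an AND node. It carries $Q_v=Q$ and the final state of the stage. Its children are three OR nodes, carrying the three parts with budgets $b_1,b_2,b_3$. Every non-leaf OR node has a child, since one outcome accepts nothing.

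A *plan* is a subtree that contains the root, one child of each of its non-leaf OR nodes, and all children of each of its AND nodes. It *selects* the union of its sets $Q_v$. A node $v$ *contains* user $u$ if its state does, and $f_u(v)$ is then the floor of $u$ there.

**Lemma 5.** *The tree can be built in time $M(d(L,H))$ and has the following properties.*

*(a) Every root-to-leaf path has at most $2\lambda$ AND nodes.*

*(b) The sets selected by plans are exactly the sets of cost at most $B$.*

*(c) In a plan, the nodes containing $u$ form a path from the root to a leaf $\ell_u$. At each node of this path, the floor of $u$ is the maximum of $0$ and the values $H_{u,k}$ of the arms accepted so far on the path.*

*(d) If an AND node $v$ contains $u$, and $k$ is an arm of a child of $v$ that does not contain $u$, then $L_{u,k}\le f_u(v)$.*

### 4.2 Relaxation and Rounding

Dynamic programming on this tree could maximize $\sum_uf_u(\ell_u)$. That would ignore arms accepted off a user's path, which may be better for the user even though the data do not yet show it. We account for them with a linear program.

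For an AND node $s$ with $Q_s\ne\emptyset$, let $H_u(s)=\max_{k\in Q_s}H_{u,k}$. An *offer* to $u$ is a pair $e=(\ell,s)$ such that:

- $\ell$ is a leaf containing $u$, and $s$ is an AND node not containing $u$;
- their lowest common ancestor, denoted $v(e)$, is an AND node;
- $Q_s\ne\emptyset$ and $H_u(s)>f_u(\ell)$.

The program has a variable $y_v\ge0$ for each node and a variable $z_{u,e}\ge0$ for each offer $e$ to $u$. It maximizes
$$\sum_u\Big[\sum_{\ell\ni u}y_\ell f_u(\ell)+Z_u\Big],\qquad\text{where}\quad Z_u=\sum_{e=(\ell,s)}z_{u,e}\big(H_u(s)-f_u(\ell)\big).\tag{2}$$
We require that $y_{\rm root}=1$, that the values of the children of a non-leaf OR node sum to its value, and that each child of an AND node has the value of its parent. In addition, for every user $u$,
$$\sum_{s}z_{u,(\ell,s)}\le y_\ell\quad\text{for every leaf }\ell\ni u,\tag{3}$$
$$\sum_{(\ell,s):\ s\text{ in the subtree of }v}z_{u,(\ell,s)}\le y_v\quad\text{for every node }v.\tag{4}$$
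Here the subtree of $v$ includes $v$.

> **Algorithm 1: Sample-Matching$(L,H)$**
> 1. Build the tree and find an optimal solution $(y,z)$ of the program.
> 2. Sample a plan from the root down. At each OR node $v$ reached, independently choose child $v'$ with probability $y_{v'}/y_v$.
> 3. Let $S$ be the selected set, or $\{1\}$ if that set is empty.
> 4. Match each user $u$ to an arm of largest width $w_{u,k}$ among the arms $k\in S$ with $H_{u,k}\ge f_u(\ell_u)$.

By Lemma 5(b,c), step 4 is well defined and gives a feasible matching $\pi$. Each node $v$ belongs to the plan with probability $y_v$. Constraint (4) ensures that offered arms are selected reasonably often.

**Lemma 6.** *Give the AND nodes nonnegative weights, and let $x(v)$ be the total weight in the subtree of $v$. Suppose $x(v)\le y_v$ for all $v$. If $y_v>0$, then conditional on containing $v$, the plan contains a positive-weight node in the subtree of $v$ with probability at least $x(v)/(2\lambda y_v)$.*

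The program may arrange for an offered arm to appear exactly when the user's floor is low. The rounding makes these two events conditionally independent, so it can lose most of the value $Z_u$. The key step is that the loss is only quadratic.

**Lemma 7.** *For every user $u$, we have $Z_u\le4\lambda^{3/2}\sqrt{\mathbb E\,w_{u,\pi(u)}^2}$.*

The optimum of (2) is at least $\max_{\pi'}V(\pi';H)$, so Theorem 4 follows. Appendix C gives the proofs.

## 5 Online Algorithm for the Unknown Structure Regime

### 5.1 The Branch-and-Sample Algorithm

> **Algorithm 2: Branch-and-Sample**
>
> For $t=1,\dots,T$:
> 1. For each pair $(u,k)$ with $n\ge1$ observations and empirical mean $\bar\theta$, intersect the interval $\bar\theta\pm\sqrt{2\ln T/n}$ with $[0,1]$. Round its endpoints outward to multiples of $1/T$ to get $[L^t_{u,k},H^t_{u,k}]$. If $n=0$, use $[0,1]$.
> 2. Play $\pi_t=\text{Sample-Matching}(L^t,H^t)$.

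**Theorem 8.** *On every instance, Branch-and-Sample has regret*
$$R_T\le40\,\lambda^{3/2}\,U\sqrt{KT}\,(1+\ln T)+2U.$$
*With probability at least $1-2/T$, every round takes time $M(d(\Theta))$.*

Inequality (1) charges the regret of each round to the squared widths that are played. These sum to $O(K\log^2T)$ for each user. Lemma 1 controls the running time. By Proposition 2, the time per round is $(KB)^{O(\log K)}\mathrm{poly}(U,\log T)$ for preferences that are SP on an unknown line or circle.

### 5.2 Hardness at Logarithmic Depth

The randomized Exponential Time Hypothesis (ETH) implies that no bounded-error algorithm decides 3-colorability of $N$-vertex graphs in time $2^{o(N)}$ [12].

**Theorem 9.** *Fix constants $a,\delta>0$. Under the randomized ETH, no learner has regret at most $(UKB)^aT^{1-\delta}$ and per-round time $(UKBT)^{o(\log K)}$ on all instances with $d(\Theta)\le2\log_2K$.*

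On this class, Theorem 8 is therefore optimal in regret up to logarithmic factors, and in time up to the constant in the exponent.

## 6 Extensions

Real preferences may only be close to a structured domain. Widening the confidence intervals handles this case and also gives a worst-case time bound.

**Proposition 10.** *Given an integer $j\ge1$, a variant of Branch-and-Sample always takes time $M(j)$ per round and has regret*
$$O\big(\lambda^{3/2}\,U\,(\sqrt{KT}\log T+\gamma T)\big),\qquad\gamma=\inf\{\|\Theta-P\|_\infty:\ P\in[0,1]^{U\times K},\ d(P)\le j\}.$$
*The algorithm does not need to know $\gamma$.*

For $j=\lambda$, the quantity $\gamma$ is at most the distance to the SP matrices. In terms of that distance, the polynomial-time bound of [2] is $\tilde O(UKT^{2/3}+\gamma UKT)$.

## 7 Discussion

Recovering a preference structure from partial information can be NP-hard, but a learner does not need to recover it. It is enough that the instance falls apart after a few arms are accepted, and uncertainty preserves this property. This gives minimax regret on many domains at once. Theorem 3 shows that, for long horizons, even knowing the order and peaks would not improve the rate.

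Two questions remain. The instances in Theorem 9 need not be SP on a line, so the minimax rate may be attainable there in polynomial time. Also, Theorem 3 uses unequal costs, and the rate for unit costs with known order and peaks may be smaller.

## References

1. É. Bamas, S. Li, L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490.
2. O. Ben-Porat, G. Keinan, R. Torkan. Bandits with single-peaked preferences and limited resources. arXiv:2510.09425.
3. B. Bergougnoux, T. Korhonen, I. Razgon. New width parameters for Independent Set: one-sided-mim-width and neighbor-depth. arXiv:2302.10643.
4. N. Betzler, A. Slinko, J. Uhlmann. On the computation of fully proportional representation. *JAIR*, 2013.
5. T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39(2), 2011.
6. W. Chen, Y. Wang, Y. Yuan. Combinatorial multi-armed bandit: general framework and applications. *ICML*, 2013.
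7. E. Chlamtáč, R. Krauthgamer, P. Raghavendra. Approximating sparsest cut in graphs of bounded treewidth. arXiv:1006.3970.
8. A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.
9. Z. Fitzsimmons, M. Lackner. Incomplete preferences in single-peaked electorates. arXiv:1907.00752.
10. N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 2000.
11. A. Gupta, K. Talwar, D. Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. arXiv:1305.1347.
12. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
13. B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. arXiv:1410.0949.
14. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
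15. D. Peters. Single-peakedness and total unimodularity. arXiv:1609.03537.
16. D. Peters, M. Lackner. Preferences single-peaked on a circle. *JAIR*, 2020.
17. D. Peters, L. Yu, H. Chan, E. Elkind. Preferences single-peaked on a tree: multiwinner elections and structural results. arXiv:2007.06549.
18. N. Robertson, P. Seymour. Graph minors II: algorithmic aspects of tree-width. *Journal of Algorithms*, 1986.
19. L. Rohwedder, R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.
20. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
21. P. Skowron, L. Yu, P. Faliszewski, E. Elkind. The complexity of fully proportional representation for single-crossing electorates. *Theoretical Computer Science*, 2015.

## Appendix A. Deferred Proofs from Section 2

**Proof of Lemma 1.** We use induction on the number of vertices of $\sigma$. Every component of $\sigma'$ is also $\sqsubseteq\sigma$, so we may assume that $\sigma'$ is connected and has an arm. Its graph under $(L',H')$ is a subgraph of the graph of $\sigma$ under $(L,H)$.

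If $\sigma$ is disconnected, then $\sigma'\sqsubseteq\tau$ for some component $\tau$, and induction applies. Otherwise, let $k$ attain the minimum defining $d(\sigma)$. If $k\notin C'$, then $\sigma'\sqsubseteq\sigma-k$. If $k\in C'$, then $\sigma'-k\sqsubseteq\sigma-k$, and $\sigma'+k\sqsubseteq\sigma+k$ because $H'\ge H$. In both cases, induction and Definition 1 give the claim. ∎

**Proof of Proposition 2.** Here $L=H=\Theta$. For every state $\sigma$, connected or not, and each of its arms $k$,
$$d(\sigma)\le\max\{1+d(\sigma+k),\ d(\sigma-k)\}.\tag{5}$$
Indeed, a component $\tau$ without $k$ satisfies $\tau\sqsubseteq\sigma-k$, and the component $\tau$ with $k$ satisfies $\tau\pm k\sqsubseteq\sigma\pm k$.

To *scan* a list of arms is to reject them in order until one is accepted or the list ends. By (5), the depth of a state is at most one more than the largest depth of a possible result of a scan.

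(a) Call a state *linear* if its arms can be ordered so that $\{k\in C:\theta_{u,k}>x\}$ is an interval for all $u\in W$ and $x\ge f_u$. Linearity is inherited under $\sqsubseteq$. In a linear state with $n$ arms, scan positions $\lfloor n/2\rfloor+1,\dots,n$. If $k$ is accepted, each user's neighbors lie in an interval that avoids $k$. At most $\lfloor n/2\rfloor$ arms remain on either side of $k$, so each component has at most that many arms. The same holds if nothing is accepted. By induction, a linear state with $n\ge1$ arms has depth at most $\lfloor\log_2n\rfloor+1$.

(b) Scan all arms. Once $k$ is accepted, every set $\{a:\theta_{u,a}>x\}$ with $x\ge f_u$ is an arc avoiding $k$. The state is then linear.

(c) The tree has at most $p-2$ vertices of degree at least three, and deleting them leaves at most $2p-3$ paths. Scan each of these vertices individually. Then scan each path from one end, and scan its undecided arms from the other end. This takes at most $5p$ scans.

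The remaining arms of each path form a stretch strictly between two accepted arms. A set $\{a:\theta_{u,a}>x\}$ with $x\ge f_u$ is connected and avoids all accepted arms. If it meets a stretch, it is therefore an interval of that stretch. Concatenating the stretches shows that the state is linear.

(d) Suppose the users of a state lie in a subtree with $m\ge1$ vertices. Choose a vertex $v$ of this subtree whose removal leaves branches with at most $m/2$ vertices. Scan all arms in $v$'s order of preference.

If $k$ is accepted, $v$ ranks $k$ above each remaining arm $a$. The users who rank $a$ above $k$ form a connected set avoiding $v$, and they include all neighbors of $a$. Hence each component with an arm has all its users in one branch. A state without users has depth at most one, so induction gives depth at most $\lfloor\log_2m\rfloor+2$.

(e) Consider a state with $n\ge2$ arms. A graph of treewidth $\omega$ has a set $X$ of at most $\omega+1$ vertices such that each component left by deleting $X$ holds at most $n/2$ of these arms [18]. For each $x\in X$, scan the undecided arms by increasing distance from $x$. If any arms remain, every scan has accepted some arm $k_x$. For each remaining edge $ua$,
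$$\mathrm{dist}(u,a)<\mathrm{dist}(u,k_x)\le\mathrm{dist}(u,x)+\mathrm{dist}(x,a).$$
So shortest paths from $u$ to $a$ avoid $X$, and every component of the new state has at most $n/2$ arms. A state with one arm has depth one. Induction gives the bound $(\omega+1)\lfloor\log_2n\rfloor+1\le(\omega+1)\lambda$.

(f) Scan each added arm individually. For each added user, scan the undecided arms in that user's order of preference. The added users are now isolated, and Lemma 1 bounds the depth of every other component by $d$. ∎

## Appendix B. Proof of Theorem 3

Let $m=\lfloor U/2\rfloor$, $n=\lfloor(K-1)/2\rfloor\ge16$ and $N=\lceil4T/n\rceil$. Then $N\le\min\{T/2,\,5T/n\}$. Let $r$ be the least even integer with $2^r\ge4m$, so $r\le4\log_2U$. We will choose $\varepsilon\le\sqrt{r/(60N)}$. The assumption on $T$ then gives $K^2\varepsilon^2\le1/120$, and hence $(2n+1)\varepsilon\le1/4$.

**Construction.** Order the arms as
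$$a_1\prec\dots\prec a_n\prec z\prec b_n\prec\dots\prec b_1.$$
Set $B=2n+1$. The costs of $a_i$, $b_i$ and $z$ are $B-i$, $i$ and $B$. Put $\mu_i=1/4+2\varepsilon i$. There are $m$ users of each of two types. Their rewards are Bernoulli with the following means, where $X_{u,i}\in[-1,1]$.

| | $a_i$ | $z$ | $b_i$ |
|---|---|---|---|
| Type 1 | $\mu_i+\varepsilon X_{u,i}$ | $3/4$ | $\mu_i$ |
| Type 2 | $1-\mu_i$ | $0$ | $0$ |

A leftover user has zero rewards. A leftover arm has zero rewards, costs $B$, and is placed last. For every $X$, the instance is SP in this order, with peak $z$ for type 1 and peak $a_1$ for type 2.

A feasible set contains at most one arm $a_i$. If it contains $a_i$, its other arms are among $b_1,\dots,b_i$. The best value with $a_i$ is therefore
$$V_i=m+\varepsilon\sum_{u\text{ of type 1}}X_{u,i}^+,$$
attained by $\{a_i,b_i\}$. A matching that uses no $a_i$ has value at most $3m/4$, which is less than every $V_j$.

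**Reduction to testing.** Let $\nu_0,\nu_1$ be distributions on $[-1,1]$. Under $\mathbb P_0$, all $X_{u,j}$ are independent with law $\nu_0$. Under $\mathbb P_i$, the entries of column $i$ have law $\nu_1$ instead. Suppose that, for some $\kappa>0$ and every $i$:

1. the joint laws under $\mathbb P_0$ and $\mathbb P_i$ of the first $N$ rewards of all type-1 pairs $(u,a_i)$ are within total variation $1/4$;
2. with $\mathbb P_i$-probability at least $3/4$, we have $V_i-V_j\ge\varepsilon m\kappa/2$ for all $j\ne i$.

Let $T_i$ count the rounds that use $a_i$. Some $i$ has $\mathbb E_0T_i\le T/n$, so $\mathbb P_0(T_i\le N)\ge3/4$. Draw all reward sequences in advance. The event $\{T_i\le N\}$ is determined by the rewards in condition 1, the sequences of the other pairs, and the learner's randomness. The last two are independent of the first and have the same law under both measures. Hence $\mathbb P_i(T_i\le N)\ge1/2$.

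With $\mathbb P_i$-probability at least $1/4$, this event and the event in condition 2 both occur. Then at least $T/2$ rounds have gap at least $\varepsilon m\kappa/2$. So some instance has
$$R_T\ge T\varepsilon m\kappa/16.\tag{6}$$

**Case 1: $U\ge C\log^2K$, for a large absolute constant $C$.** By [5, Lemma 1], there are symmetric distributions $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $r$ and which satisfy $\mathbb E_{\nu_1}|X|-\mathbb E_{\nu_0}|X|=2\kappa$. Here $\kappa$ is the error of the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $r$. By Bernstein's theorem, $\kappa=\Omega(1/r)$; see [5, Section 3.1]. Symmetry gives $\mathbb E_{\nu_1}X^+-\mathbb E_{\nu_0}X^+=\kappa$. Set $\varepsilon=\sqrt{r/(60N)}$.

Fix one user, with rewards $Y_1,\dots,Y_N$ from $a_i$. Their density relative to $\mathrm{Ber}(\mu_i)^{\otimes N}$ is
$$\mathbb E_X\prod_{t=1}^N(1+\varepsilon X\xi_t),\qquad \xi_t=\frac{Y_t-\mu_i}{\mu_i(1-\mu_i)}.$$
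Under the reference measure, the $\xi_t$ are independent and centered, with variance at most $16/3$. Products over distinct subsets of them are orthogonal. In the difference of the two densities, all terms of degree at most $r$ cancel. The squared $L^2$ norm of the difference is thus at most
$$4\sum_{j>r}\binom Nj\Big(\frac{16\varepsilon^2}3\Big)^j\le4\sum_{j>r}\Big(\frac{16eN\varepsilon^2}{3j}\Big)^j\le4\sum_{j>r}4^{-j}=\frac43\,4^{-r}.$$
The total variation for one user is at most $2^{-r}\le1/(4m)$. Summing over the independent users proves condition 1.

By Hoeffding's inequality and a union bound, the event in condition 2 fails with probability at most $ne^{-m\kappa^2/8}$. This is at most $1/4$ for large $C$, because $m\kappa^2=\Omega(U/\log^2U)=\Omega(\sqrt U)$. Now (6) gives $R_T=\Omega(U\sqrt{KT/\log U})$.

**Case 2: $U<C\log^2K$.** Let $\nu_0$ and $\nu_1$ be point masses at $0$ and $1$. Take $\kappa=1$ and $\varepsilon=1/\sqrt{60mN}$. Condition 2 is immediate. The Kullback–Leibler divergence between the laws in condition 1 is at most $\frac{16}3mN\varepsilon^2<1/8$, so Pinsker's inequality proves condition 1. Now (6) gives $R_T=\Omega(\sqrt{UKT})=\Omega(U\sqrt{KT}/\log K)$. ∎

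## Appendix C. Deferred Proofs from Section 4

**Proof of Lemma 5.**

*Computing depth.* We test whether $d(\sigma)\le j$ as follows. If there are no arms, answer yes. Otherwise, if $j=0$, answer no. If $\sigma$ is disconnected, test each component. If it is connected, search for an arm $k$ with $d(\sigma+k)\le j-1$. If there is none, answer no. If there is one, return the answer for $\sigma-k$ with parameter $j$.

The last step is correct for any such $k$. Indeed, $d(\sigma-k)\le j$ implies $d(\sigma)\le j$ by Definition 1, and the converse holds by Lemma 1. Each connected step removes an arm, so the test makes at most $K^2$ calls with parameter $j-1$. It takes time $K^{2j}\mathrm{poly}(U,K,\log T)$. All states in the construction have depth at most $d=d(L,H)$ by Lemma 1, so we can compute their depths by trying $j=0,1,\dots$.

*Property (a).* Consider a stage starting from $\sigma$ with $n$ arms. Decisions only delete vertices and edges, so each large component lies inside the previous one. By Lemma 1 and the choice of $k$, the depth of the large component drops with each acceptance and does not rise with a rejection. If a large component survives the stage, then $q$ arms were accepted, and its depth is at most $d(\sigma)-q$.

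Every other part has at most $n/2$ arms. In particular, merging preserves this bound, since the two smallest of at least four groups hold at most $n/2$ arms together. Neither the depth nor the number of arms increases along a path. A path therefore has at most $\lambda$ stages that halve the number of arms, and at most $d/q\le\lambda$ other stages.

*Size.* Distinct outcomes of a stage accept distinct sets of at most $q$ arms. An OR node thus has at most $(K+1)^q(B+1)^2$ children. By (a) and the inequality $q\lambda\le d+\lambda$, the tree has $K^{O(d)}(KB)^{O(\log K)}$ nodes.

*Properties (b)–(d).* The budgets ensure that every plan selects a set of cost at most $B$. Conversely, given such a set $S$, accept exactly its arms, and give each part a budget at least the cost of its arms in $S$. This proves (b). Each user of a stage enters exactly one part, and floors change only through acceptances, which proves (c). No edge joins two different parts, which is (d). ∎

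**Proof of Lemma 6.** We prove the bound $x(v)/(jy_v)$ whenever $j\ge1$ and each downward path from $v$ has at most $j$ AND nodes. Lemma 5(a) then gives the claim. We use induction on the height of $v$. Leaves have weight zero. At an OR node, the bound follows by averaging over the children, since children with $y=0$ carry no weight.

Let $v$ be an AND node, and put $\rho=x(v)/y_v\le1$. If $v$ itself has positive weight, the probability is one. If it has weight zero and $j=1$, then $\rho=0$. Otherwise, the subtrees of its children $v_i$ are sampled independently, and the numbers $\rho_i=x(v_i)/y_v$ sum to $\rho$. The probability is at least
$$1-\prod_i\Big(1-\frac{\rho_i}{j-1}\Big)\ge1-e^{-\rho/(j-1)}\ge\frac{\rho}{j-1+\rho}\ge\frac\rho j.\qquad∎$$

**Proof of Lemma 7.** Fix $u$ and write $w=w_{u,\pi(u)}$. By (4), offers with $y_{v(e)}=0$ have $z_{u,e}=0$.

Fix an AND node $v$ containing $u$ with $y_v>0$. Consider the offers $e=(\ell,s)$ to $u$ with $v(e)=v$, and define
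$$\nu(e)=\frac{z_{u,e}}{y_v},\qquad a(e)=f_u(\ell)-f_u(v),\qquad g(e)=H_u(s)-f_u(v).$$
Then $0\le a(e)<g(e)$. These offers contribute at most $y_v\beta_v$ to $Z_u$, where $\beta_v=\sum_e\nu(e)g(e)$.

Condition on $v$ belonging to the plan. Let $A=f_u(\ell_u)-f_u(v)$. Let $G$ be the largest $g(e)$ among these offers whose node $s$ is in the plan, or $0$ if there is none. The variable $A$ depends only on the child subtree of $v$ that contains $u$, and $G$ depends only on the other child subtrees. So $A$ and $G$ are independent. For $t>0$, constraint (3) gives
$$\Pr(A<t\mid v)\ge\nu\{a<t\}\ge\nu\{g\le t\}.\tag{7}$$
Next, give each node $s$ the total $z$-weight of its offers with $v(e)=v$ and $g(e)\ge t$. Constraint (4) allows us to apply Lemma 6, which gives
$$\Pr(G\ge t\mid v)\ge\frac{\nu\{g\ge t\}}{2\lambda}.\tag{8}$$

Suppose $A<G$. The offer attaining $G$ supplies a selected arm $k$ with $H_{u,k}=f_u(v)+G>f_u(\ell_u)$. This arm is eligible in step 4 of Algorithm 1. By Lemma 5(d), $L_{u,k}\le f_u(v)$, so its width is at least $G$. Hence $w\ge G$ whenever $A<G$.

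Let $\varphi(t)=t^2\Pr(A<t\mid v)$. This function is nondecreasing on $[0,\infty)$, and $\varphi(0)=0$. Using independence, then (8), then (7), we get
$$\mathbb E[w^2\mid v]\ge\mathbb E[\varphi(G)\mid v]\ge\frac1{2\lambda}\sum_e\nu(e)\varphi(g(e))\ge\frac1{2\lambda}\sum_{e,e':\,g(e')\le g(e)}\nu(e)\nu(e')g(e)^2.$$
In the last sum, $g(e)^2\ge g(e)g(e')$. By symmetry, the sum is at least $\beta_v^2/2$. Therefore $\beta_v\le2\sqrt{\lambda\,\mathbb E[w^2\mid v]}$.

Finally, sum over the AND nodes $v$ containing $u$. A plan has at most $2\lambda$ such nodes, so
$$\sum_vy_v\le2\lambda\qquad\text{and}\qquad\sum_vy_v\,\mathbb E[w^2\mid v]\le2\lambda\,\mathbb Ew^2.$$
The Cauchy–Schwarz inequality yields
$$Z_u\le\sum_vy_v\beta_v\le2\sqrt\lambda\cdot\sqrt{2\lambda}\cdot\sqrt{2\lambda\,\mathbb Ew^2}=4\lambda^{3/2}\sqrt{\mathbb Ew^2}.\qquad∎$$

**Proof of Theorem 4.** Fix $\pi'\in\Pi$, and let $y$ be the indicator of a plan selecting $\mathrm{Im}(\pi')$. Suppose $H_{u,\pi'(u)}>f_u(\ell_u)$. By Lemma 5(c), the node $s$ of the plan that accepts $\pi'(u)$ does not contain $u$. A plan branches only at AND nodes, so $(\ell_u,s)$ is an offer to $u$. Set its variable to one. Do this for each such user, and set all other $z$-variables to zero. This solution is feasible and has value at least $V(\pi';H)$.

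Now take an optimal solution and the matching $\pi$ sampled from it. By step 4 of Algorithm 1,
$$\sum_{\ell\ni u}y_\ell f_u(\ell)=\mathbb E f_u(\ell_u)\le\mathbb EH_{u,\pi(u)}.$$
Hence $\max_{\pi'}V(\pi';H)\le\mathbb EV(\pi;H)+\sum_uZ_u$, and Lemma 7 gives (1). The bit size of the program is polynomial in $U$, $\log T$ and the size of the tree. Lemma 5 therefore gives the running time. ∎

## Appendix D. Deferred Proofs from Section 5

**Proof of Theorem 8.** Let $\mathcal E_t$ be the event $L^t\le\Theta\le H^t$. It is determined by the history before round $t$. By Hoeffding's inequality and a union bound over pairs and sample counts, all $\mathcal E_t$ hold with probability at least $1-2UK/T^3\ge1-2/T$. In that case $d(L^t,H^t)\le d(\Theta)$ for all $t$ by Lemma 1, which proves the time bound. Rounds in which $\mathcal E_t$ fails contribute at most $2U$ to the regret.

Write $\mathbb E_t$ for expectation given the history, and $w_{t,u}$ for the width of $(u,\pi_t(u))$ in round $t$. On $\mathcal E_t$, Theorem 4 gives
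$$\begin{aligned}\max_\pi V(\pi;\Theta)-\mathbb E_tV(\pi_t;\Theta)&\le\max_\pi V(\pi;H^t)-\mathbb E_tV(\pi_t;H^t)+\sum_u\mathbb E_tw_{t,u}\\&\le5\lambda^{3/2}\sum_u\sqrt{\mathbb E_tw_{t,u}^2}.\end{aligned}\tag{9}$$

A pair with $n\ge1$ observations has width at most $2\sqrt{2\ln T/n}+2/T\le4\sqrt{2\ln T/n}$. So for all $n\ge0$, its squared width is at most $64\ln T/(n+1)$. On every sample path and for every $u$,
$$\sum_tw_{t,u}^2\le64K(1+\ln T)^2.$$
The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\sum_t\sqrt{\mathbb E_tw_{t,u}^2}\le8\sqrt{KT}(1+\ln T)$. Summing (9) over the rounds proves the regret bound. ∎

**Proof of Theorem 9.** Take a graph, padded with isolated vertices so that it has $m^2$ vertices. Divide them into $m$ blocks of size $m$. Index the assignments of three colors to each block by $[n]$, where $n=3^m$.

**Reduction.** For $i\in[m]$ and $x\in[n]$, create an arm $a_{i,x}$ of cost $n+1-x$ and an arm $b_{i,x}$ of cost $x$. Set $B=m(n+1)$. Each user deterministically receives $1$ from the arms it approves and $0$ from the others. There are two kinds of users.

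- For each $i$ and each $t\in\{0,\dots,n\}$, one user approves the arms $a_{i,x}$ with $x\le t$ and the arms $b_{i,x}$ with $x>t$.
- Suppose that coloring block $i$ by $x$ and block $j$ by $y$ creates a monochromatic edge, where $x=y$ if $i=j$. Then one user approves the arms $a_{i,x'}$ with $x'<x$, $b_{i,x'}$ with $x'>x$, $a_{j,y'}$ with $y'<y$, and $b_{j,y'}$ with $y'>y$.

Here $K=2m3^m$, and $U$ and $B$ are polynomial in $K$.

A proper coloring $(x_i)$ gives a feasible set $\{a_{i,x_i},b_{i,x_i}:i\in[m]\}$ that satisfies every user. Conversely, suppose a feasible set satisfies every user. The users with $t=n$ and $t=0$ force it to contain arms of both kinds for each $i$. Let $\alpha_i$ be the least index of a selected $a_{i,\cdot}$, and $\beta_i$ the greatest index of a selected $b_{i,\cdot}$. The user with $t=\alpha_i-1$ forces $\beta_i\ge\alpha_i$. The total cost is at least $B+\sum_i(\beta_i-\alpha_i)$, so $\alpha_i=\beta_i$ for all $i$. The users of the second kind now show that $(\alpha_i)$ is a proper coloring.

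**Depth.** For each $i$, scan the arms $a_{i,x}$ by increasing $x$ and the arms $b_{i,x}$ by decreasing $x$, as in Appendix A. After these $2m$ scans, every user who approves a remaining arm also approves an accepted arm. No edges remain, so $d(\Theta)\le2m+1\le2\log_2K$.

**Simulation.** Choose a horizon $T=\mathrm{poly}(K)$, at least $U$ and $K$, for which the assumed regret is at most $T/3$. If the graph is 3-colorable, each round whose matching has value below $U$ has gap at least one. By Markov's inequality, the learner plays a matching of value $U$ with probability at least $2/3$. If the graph is not 3-colorable, no such matching exists. The simulation therefore decides 3-colorability in time $K^{o(\log K)}=2^{o(m^2)}$, contradicting the randomized ETH. ∎

## Appendix E. Deferred Proof from Section 6

**Proof of Proposition 10.** In round $t$, find the least $\eta\in\{0,1/T,\dots,1\}$ for which the pair
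$$\big(\max\{L^t-\eta,0\},\ \min\{H^t+\eta,1\}\big)$$
has depth at most $j$. Run Sample-Matching on this pair.

The value $\eta=1$ qualifies, since its graph has no edges. By Lemma 1, the condition is monotone in $\eta$. Binary search with the test from Lemma 5 therefore finds $\eta$ in time $M(j)$, and Sample-Matching also takes time $M(j)$.

On $\mathcal E_t$, every grid value $\eta>\gamma$ gives intervals containing a matrix of depth at most $j$. Lemma 1 then implies that the chosen value satisfies $\eta\le\gamma+1/T$. The widened intervals contain $\Theta$, so (9) holds with their widths, which exceed the original widths by at most $2\eta$. By Minkowski's inequality, the right side of (9) grows by at most $10\lambda^{3/2}U(\gamma+1/T)$. Summing over rounds as in Theorem 8 completes the proof. ∎
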